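# EXACT RATES OF CONVERGENCE FOR WEIGHTED BARRIER FUNCTIONS IN DEGENERATE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne showed that weighting a barrier function by the previous multiplier estimates gives superfast dual convergence on nondegenerate linear programs. Here we assume only a nonzero objective, a strictly feasible point and a nonempty bounded optimal set. For a class of barriers containing the logarithm and the exponential, and any sequence of sufficiently small barrier parameters, an asymptotic formula is proved for every multiplier. When some constraint is inactive at some optimum, this gives the exact rate of the dual gap. For exact minimizations with parameters tending to zero, it also gives a necessary and sufficient condition for superfast convergence of the multipliers themselves. With geometrically decreasing parameters, the rate of the gap is retained by a method that eventually takes one Newton step per update. For the exponential barrier a faster schedule is possible, and makes the gap triply exponentially small in the number of Newton steps. All results are asymptotic and assume exact arithmetic.

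## 1. Introduction

A barrier method estimates the dual solution of a linear program as it approaches the primal one. Osborne [12] observed that the dual estimates converge much faster if they are fed back into the barrier as weights. This paper determines how much of that speed survives degeneracy and inexact minimization.

Let $A$ be an $n\times p$ matrix of rank $p<n$ with rows $a_i^T$, and put $r(x)=Ax-b$. The primal and dual problems are

$$\min c^Tx;\qquad r(x)\ge 0, \tag{LP1}$$

$$\max b^Tu;\qquad A^Tu=c,\quad u\ge0, \tag{LP2}$$

with optimal sets $X^*$ and $U^*$. The standing assumption is

**(H)** $c\neq0$, there is a point $x^0$ with $r(x^0)>0$, and $X^*$ is nonempty and bounded.

The last two conditions are necessary for the log barrier function to have a minimizer. Let $\sigma$ be the set of indices $i$ for which $r_i$ vanishes on all of $X^*$, and let $\sigma^c$ be its complement.

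Given a kernel $\psi$, vectors $w>0$ and $v^0>0$, and parameters $\mu_k>0$, stage $k$ of the method finds the minimizer $x^k$ of

$$F^k(x)=c^Tx+\mu_k\sum_{i=1}^n w_iv_i^{k-1}\,\psi\!\left(\frac{r_i(x)}{\mu_kw_i}\right) \tag{1.1}$$

and sets $v_i^k=-v_i^{k-1}\psi'\big(r_i(x^k)/(\mu_kw_i)\big)$. Theorem 2.1 of [12] concerns $\psi(s)=-\log s$. It assumes that $X^*=\{x^*\}$, $|\sigma|=p$ and $\mu_k\to0$, and states the rates

$$\|x^k-x^*\|=O(\mu_k),\qquad \|v^k-v^*\|=O\Big(\prod_{j\le k}\mu_j\Big). \tag{1.2}$$

It is adapted from [10]. Theorem 3.2 of [12] is the counterpart for $\psi(s)=e^{-s}$.

Under (H), and for sufficiently small parameters, we prove the following.

(a) Every component of $v^k$ is asymptotic to a positive constant times an explicit product (Theorem 2.1). This holds for a class of kernels containing both of Osborne's. The parameters need not be monotone or convergent, and summable relative errors in the update are allowed if dual feasibility is kept.

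(b) If $\sigma^c\ne\emptyset$, this determines the exact order of $\operatorname{dist}(v^k,U^*)$, which is superfast when $\mu_k\to0$. For the log barrier minimized exactly, $\|v^k-v^*\|$ has the same order if $w_\sigma$ is in the range of $A_\sigma$. Otherwise its convergence is only linear, however quickly $\mu_k$ decreases (Theorem 3.1).

(c) For geometric parameters, and for certain superlinear ones in the exponential case, (a) holds for a method that eventually solves one linear system per stage (Theorem 4.1).

The closest later work concerns kernels with $\psi'(0)=-1$, for which the iteration is a proximal method for LP2. Polyak [13] introduced the shifted kernel $-\log(1+s)$. Powell [15] analysed it for linear programs with a fixed parameter and no nondegeneracy, and identified the primal limit as a Chebyshev centre. Linear and superlinear upper bounds for proximal methods of this type are due to Tseng and Bertsekas [17] and to Iusem and Teboulle [9]; see [8] for a recent result with exact entropic steps. With exact minimization, the exponential multipliers lie on a trajectory of the kind analysed by Cominetti and San Martín [2], so the rate in that case is essentially theirs.

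These analyses do not cover Osborne's log barrier. It takes a proximal step of length $1/\mu_k$ for the perturbed objective $(b+\mu_kw)^Tu$, so the effect of the perturbation does not disappear as $\mu_k\to0$. This is the cause of the dichotomy in (b).

Results on one or two Newton steps per update are given in [1], [6] and [14], under regularity assumptions that exclude degenerate linear programs. Primal–dual interior point methods attain quadratic convergence of the gap without nondegeneracy [20]. The dual gap in (c), for the exponential barrier, can be made to converge with any prescribed order, or faster than every order.

Three standard results will be used.

* *Strict complementarity* [5]. A solvable linear program has primal and dual solutions in which, for each inequality, exactly one of the slack and the multiplier is positive.
* *Hoffman's bound* [7]. The distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation.
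* *Dikin's lemma* [3], [16]. If $M$ has full column rank, then $M(M^TDM)^{-1}M^TD$ is bounded as $D$ ranges over all positive diagonal matrices.

The letter $C$ denotes positive constants that are independent of $k$ but may depend on the run of the algorithm. We write $f_k\sim h_k$ if $f_k/h_k\to1$, and $f_k\asymp h_k$ if the ratio eventually lies between positive constants. Dividing $a_i$ and $b_i$ by $w_i$, and multiplying $v_i$ by $w_i$, reduces the iteration to the case $w_i=1$. This normalization is made in the proofs.

## 2. Weighted barrier functions

Call $\psi$ *admissible* if its domain is $(\underline s,\infty)$, where $-\infty\le\underline s\le0$, and the function $g=-1/\psi'$ satisfies

(i) $g\in C^2$, $g>0$, $g'>0$, and $g(s)\to0$ as $s\downarrow\underline s$;

(ii) $g$ is convex and $\log g$ is concave;

(iii) $g(\beta)=1$ for some $\beta\ge0$.

All kernels below are admissible. Osborne's two kernels are the extreme cases of (ii), as Table 2.1 shows.

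TABLE 2.1. Some admissible kernels.

| $\psi(s)$ | $g(s)$ | $\beta$ |
|---|---|---|
| $-\log s$ | $s$ | 1 |
| $1/s$ | $s^2$ | 1 |
| $-\log(1+s)$ | $1+s$ | 0 |
| $e^{-s}$ | $e^s$ | 0 |

Put $\lambda=g/g'$. Condition (ii) says that $0\le\lambda'\le1$. This and the tangent inequalities for $g$ and $\log g$ give

$$1+t\le\frac{g(s+t\lambda(s))}{g(s)}\le e^t,\qquad \left|\frac{\lambda(s+t\lambda(s))}{\lambda(s)}-1\right|\le|t| \tag{2.1}$$

whenever the arguments are in the domain. The first inequality and (i) show that $s+t\lambda(s)$ is in the domain for every $t>-1$.

The Hessian of $F^k$ is positive definite, and the domain of $F^k$ contains $x^0$. If $\underline s$ is finite, then $g(s)=O(s-\underline s)$ near $\underline s$, so $\psi\to\infty$ there. Also $\psi'\to0$ at $+\infty$ and $\psi'\to-\infty$ at $\underline s$. A direction of recession $d$ of $F^k$ therefore satisfies $Ad\ge0$ and $c^Td\le0$, and is zero by (H). Thus $F^k$ has compact level sets and a unique minimizer.

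To allow for inexact minimization, we consider any points $x^k$ in the domain of $F^k$ and vectors $v^k>0$ such that, for $k\ge1$,

$$A^Tv^k=c,\qquad v_i^k=(1-\varepsilon_i^k)\frac{v_i^{k-1}}{g(s_i^k)},\qquad s_i^k=\frac{r_i(x^k)}{\mu_kw_i},\qquad|\varepsilon_i^k|\le\varepsilon_k. \tag{2.2}$$

Exact minimization is the case $\varepsilon_k=0$.

The iterates will be compared with solutions of the shifted problem

$$\min c^Tx;\qquad r(x)\ge\nu w. \tag{2.3}$$

For $0\le\nu\le\min_i r_i(x^0)/w_i$ its optimal set is nonempty and bounded. Define its *centre* $\xi(\nu)$ to be the optimal point at which the numbers $r_i/w_i$, listed in increasing order, are lexicographically greatest.

For an ordered partition $I_1,\dots,I_L$ of $\{1,\dots,n\}$ into nonempty *layers*, put

$$V_0=\{0\},\qquad V_l=\operatorname{span}\{a_i:i\in I_1\cup\dots\cup I_l\},\qquad J_l=I_l\cup\dots\cup I_L .$$

Call the partition *balanced* if there are numbers $y_i>0$ with

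$$\sum_{i\in I_1}y_ia_i=c,\qquad\sum_{i\in I_l}y_ia_i\in V_{l-1}\quad(l\ge2). \tag{2.4}$$

The centre is analogous to the nucleolus of a game, and $\xi(0)$ is the centroid of [2]. The next lemma adapts Kohlberg's criterion [11].

**LEMMA 2.1.** (i) *The centre exists and is unique. Grouping the indices by increasing value of $r_i(\xi(\nu))/w_i$ gives a balanced partition, and the least value is $\nu$.*

(ii) *Conversely, suppose that for some balanced partition $r_i(x)/w_i=\pi_l$ on $I_l$, where $\nu=\pi_1\le\dots\le\pi_L$. Then $x=\xi(\nu)$.*

(iii) *There is $\nu^*>0$ such that $\xi$ is affine on $[0,\nu^*]$ and the partition in* (i) *is constant on $(0,\nu^*]$.*

PROOF. We begin with (ii). The point $x$ solves (2.3) by complementary slackness. Let $x'\ne x$ be another solution, and let $I_l$ be the first layer on which their residuals differ. Then

$$\sum_{i\in I_l}y_i\big(r_i(x')-r_i(x)\big)=0 .$$

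For $l=1$ this holds because $c^Tx'=c^Tx$, and for $l\ge2$ because $x'-x\perp V_{l-1}$. Hence $r_i(x')<\pi_l$ for some $i\in I_l$. The residuals agree on earlier layers, while the least residual on $J_l$ is smaller at $x'$. The sorted list for $x'$ is therefore lexicographically smaller, and $x$ is the unique centre.

For (i), apply strict complementarity to (2.3). Let $I_1$ be the support of the multiplier, which is nonempty as $c\ne0$, and put $\pi_1=\nu$. Some solution has all its other residuals greater than $\pi_1$. If $I_1,\dots,I_{l-1}$ have been found and indices remain, solve

$$\max\pi;\qquad r_i(x)=\pi_j\ \ (i\in I_j,\ j<l),\qquad r_i(x)\ge\pi\ \ \text{for the remaining } i .$$

The value $\pi_l$ exceeds $\pi_{l-1}$. It is finite because feasible points with $\pi\ge\pi_{l-1}$ solve (2.3). Take a strictly complementary solution. The multipliers of the inequalities sum to 1, and their support $I_l$ satisfies (2.4). The residuals equal $\pi_l$ on $I_l$ and exceed it on the indices still remaining. The process ends with a point to which (ii) applies.

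For (iii), choose $\nu_j\downarrow0$ with a common partition. The points $\xi(\nu_j)$ lie in the bounded set $\{x: r(x)\ge0,\ c^Tx\le c^Tx^0\}$. Any limit point satisfies the conditions of (ii) for this partition with $\nu=0$, and so equals $\xi(0)$. The other points of the segment from $\xi(0)$ to $\xi(\nu_1)$ satisfy them with strict inequalities. Take $\nu^*=\nu_1$. ∎

The layers are now fixed as follows. If $\beta>0$, use the partition in (iii) and put $\mu^*=\nu^*/\beta$. If $\beta=0$, use the partition for $\nu=0$ and let $\mu^*$ be any positive number. For $\mu_k\le\mu^*$ put $\xi^k=\xi(\beta\mu_k)$. There are constants $\rho_l,\gamma_l$ such that

$$\bar s_l^k:=\frac{r_i(\xi^k)}{\mu_kw_i}=\frac{\rho_l}{\mu_k}+\gamma_l\qquad(i\in I_l), \tag{2.5}$$

and

$$0=\rho_1\le\dots\le\rho_L,\qquad \beta=\bar s_1^k<\dots<\bar s_L^k .$$

When $\beta=0$ all the $\gamma_l$ vanish. Define

$$P_l^k=\prod_{j=1}^k\frac1{g(\bar s_l^j)},\qquad\lambda_l^k=\lambda(\bar s_l^k),\qquad\tau_l^k=\max_{i\in I_l}\frac{|s_i^k-\bar s_l^k|}{\lambda_l^k},\qquad\tau_k=\max_l\tau_l^k .$$

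Then $1=P_1^k\ge P_2^k\ge\cdots$, each ratio $P_{l+1}^k/P_l^k$ decreases with $k$, and $\lambda_1^k\le\lambda_2^k\le\cdots$. Since $\lambda'\le1$, the numbers $\mu_k\lambda_l^k$ are bounded.

**THEOREM 2.1.** *Assume* (H). *Let $\psi$ be admissible, let $0<\mu_k\le\mu^*$, and let* (2.2) *hold with $\sum\varepsilon_k<\infty$. Then there are constants $z_i>0$ such that*

$$v_i^k\sim z_iP_l^k\qquad(i\in I_l,\ \ l=1,\dots,L).$$

*Moreover $\sum_k\tau_k<\infty$ and $\sum_k\|x^k-\xi(\beta\mu_k)\|<\infty$.*

PROOF. We show by induction on $l$ that the formula holds on $I_l$ and that $\sum_k\tau_l^k<\infty$. Put $\tau_k'=\max_{j<l}\tau_j^k$, with $\tau'_k=0$ if $l=1$. This is summable by the inductive hypothesis. Take $k\ge2$ so large that $\varepsilon_k\le\frac12$.

*Rescaling.* Write $J=J_l$. For $i\in J$ put

$$u_i^k=\frac{v_i^k}{P_l^k},\qquad t_i=\frac{s_i^k-\bar s_l^k}{\lambda_l^k},\qquad R_i=\frac{g(s_i^k)}{g(\bar s_l^k)},\qquad\chi_i=u_i^k(R_i-1-t_i).$$

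By (2.2), $u_i^kR_i=(1-\varepsilon_i^k)u_i^{k-1}$. By (2.1), $\chi_i\ge0$ and $\log R_i\le t_i$. Hence

$$u_i^{k-1}-u_i^k=u_i^kt_i+\chi_i+\varepsilon_i^ku_i^{k-1},\qquad\log\frac{u_i^{k-1}}{u_i^k}\le t_i+2\varepsilon_k. \tag{2.6}$$

Let $y\in R^J$ be given by (2.4) on $I_l$ and be zero elsewhere. If $l=1$, the vectors $A_J^Tu^k$, $A_J^Tu^{k-1}$ and $A_J^Ty$ all equal $c$. If $l\ge2$ they all lie in $V_{l-1}$, because $c\in V_1$. In either case

$$A_J^T(u^k-y)\in V_{l-1},\qquad A_J^T(u^{k-1}-u^k)\in V_{l-1}. \tag{2.7}$$

Write $(x^k-\xi^k)/(\mu_k\lambda_l^k)=d'+d$ with $d'\in V_{l-1}$ and $d\perp V_{l-1}$. For $i\in I_j$ with $j<l$ we have $|a_i^Td'|\le\tau_j^k\lambda_j^k/\lambda_l^k\le\tau_k'$. These rows span $V_{l-1}$, so $\|d'\|\le C\tau_k'$. Thus

$$t=f+A_Jd'+A_Jd,\qquad f_i=\frac{\bar s_j^k-\bar s_l^k}{\lambda_l^k}\ge0\quad(i\in I_j,\ j\ge l), \tag{2.8}$$

and $y^Tf=0$.

*Bounds on $u^k$.* Let

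$$\Phi_k=K+\sum_{i\in J}u_i^k-\sum_{i\in I_l}y_i\log u_i^k ,$$

where $K$, depending only on $y$, is so large that $\Phi_k\ge1+\frac12\|u^k\|_1$. By (2.6),

$$\Phi_{k-1}-\Phi_k\ge(u^k-y)^Tt+\|\chi\|_1-C\varepsilon_k\Phi_{k-1}.$$

Substitute (2.8). The term in $d$ vanishes by (2.7), leaving

$$(1-C\tau_k')\Phi_k+f^Tu^k+\|\chi\|_1\le(1+C\varepsilon_k)\Phi_{k-1}.$$

Since $\tau_k'$ and $\varepsilon_k$ are summable, $\Phi_k$ is bounded. Summing the inequality then gives

$$\sum_k\big(f^Tu^k+\|\chi\|_1\big)<\infty. \tag{2.9}$$

The bound on $\Phi_k$ also shows that $u^k$ is bounded, and that its components in $I_l$ are bounded away from zero.

*Convergence of $u^k$.* Put $D=\operatorname{diag}(u^k)$. By (2.6) and (2.8),

$$u^{k-1}-u^k=DA_Jd+\zeta,\qquad\zeta=Df+DA_Jd'+\chi+\big(\varepsilon_i^ku_i^{k-1}\big)_{i\in J}.$$

By (2.9), $\sum_k\|\zeta\|<\infty$. If $V_{l-1}=R^p$, then $d=0$. Otherwise let the columns of $Z$ be a basis of $V_{l-1}^\perp$. The matrix $M=A_JZ$ has full column rank, because $A$ does and the rows outside $J$ annihilate $Z$. The vector $A_Jd$ is in the range of $M$, and $M^T(u^{k-1}-u^k)=0$ by (2.7). Therefore

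$$u^{k-1}-u^k=\big(I-DM(M^TDM)^{-1}M^T\big)\zeta .$$

In both cases $\|u^{k-1}-u^k\|\le C\|\zeta\|$, using Dikin's lemma in the second. So $\sum_k\|u^{k-1}-u^k\|<\infty$, and $u^k$ converges to a limit that is positive on $I_l$. The first relation in (2.6) now gives $\sum_k|t_i|<\infty$ for $i\in I_l$. This completes the induction.

Finally, $\|x^k-\xi^k\|\le C\mu_k\lambda_L^k\tau_k\le C\tau_k$. ∎

REMARK 2.1. If $\mu_k\le\mu^*$ only for $k\ge k_0$, the theorem applies with the products started at $k_0$. With this convention it covers every sequence $\mu_k\to0$.

REMARK 2.2. For $l=1$, $\Phi_k$ is essentially the Kullback–Leibler function used in [17] and [9], and inequalities like (2.1) at the single point $s=\beta$ are familiar from the theory of entropy-like proximal methods. Here the argument is repeated in each layer at its own scale, and Dikin's lemma supplies the summability needed for the next layer. The combination of layers with bounded projections is borrowed from Vavasis and Ye [18].

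## 3. Rates of convergence

Suppose that $\sigma^c\ne\emptyset$; otherwise every dual feasible point is optimal. By lexicographic maximality, $r_i(\xi(0))=0$ only for $i\in\sigma$. Thus $\sigma=I_1\cup\dots\cup I_m$ for some $m<L$, and

$$\rho:=\rho_{m+1}=\max_{x\in X^*}\ \min_{i\in\sigma^c}\frac{r_i(x)}{w_i}>0 .$$

Put $\gamma=\gamma_{m+1}$ and

$$\Pi_k=P_{m+1}^k=\prod_{j=1}^k\frac1{g(\rho/\mu_j+\gamma)} .$$

For the log and exponential barriers respectively,

$$\Pi_k=\prod_{j=1}^k\frac{\mu_j}{\rho+\gamma\mu_j},\qquad\Pi_k=\exp\Big(-\rho\sum_{j=1}^k\frac1{\mu_j}\Big). \tag{3.1}$$

**THEOREM 3.1.** *Assume the hypotheses of Theorem 2.1, and let $\sigma^c\neq\emptyset$.*

(i) *The sequence $v^k$ converges to some $v^*\in U^*$ with support $I_1$. If $\beta>0$, then $v^*$ maximizes $w^Tu$ on $U^*$. If $\mu_k\to0$, then $x^k\to\xi(0)$ and $\operatorname{dist}(x^k,X^*)=O(\mu_k)$.*

(ii) *The dual gap $\Delta_k=b^T(v^*-v^k)$ satisfies $\Delta_k\sim C\,\Pi_k$, and $\operatorname{dist}(v^k,U^*)\asymp\Pi_k$.*

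(iii) *Let the minimizations be exact. If $\beta=0$ or $w_\sigma\in\operatorname{range}A_\sigma$, then*

$$\|v^k-v^*\|\asymp\Pi_k .$$

*In every other case*

$$\|v^k-v^*\|\asymp\kappa^k,$$

*where $\kappa=1/g(\gamma_2)\in(0,1)$ does not depend on the sequence $\{\mu_k\}$.*

PROOF. (i) Since $\bar s_2^k\ge\rho_2/\mu^*+\gamma_2>\beta$, there is $\kappa_0<1$ with

$$P_2^k\le\kappa_0P_2^{k-1}. \tag{3.2}$$

By Theorem 2.1, $v^k$ has a dual feasible limit $v^*$ with support $I_1$. This limit is complementary to $r(\xi(0))$, so $v^*\in U^*$. If $\beta>0$ it is also complementary to $r(\xi(\nu^*))-\nu^*w$. It then maximizes $(b+\nu^*w)^Tu$ over the dual feasible set, and hence $w^Tu$ over $U^*$.

If $\mu_k\to0$, then $x^k\to\xi(0)$ by Theorem 2.1, so the residuals in $\sigma^c$ are eventually positive. For $i\in I_l\subset\sigma$ we have $s_i^k\to\gamma_l$, so $r_i(x^k)=O(\mu_k)$. Hoffman's bound completes (i).

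(ii) We have $\Delta_k=\sum_{i\in\sigma^c}r_i(\xi(0))v_i^k$. For $l>m$ the ratio $P_l^k/\Pi_k$ is nonincreasing in $k$. Hence $v_i^k/\Pi_k$ converges for each $i\in\sigma^c$, and the limit is positive on $I_{m+1}$. This proves the first assertion. The set $U^*$ consists of the dual feasible points that vanish on $\sigma^c$, so Hoffman's bound gives $\operatorname{dist}(v^k,U^*)\asymp\|v_{\sigma^c}^k\|\asymp\Pi_k$.

(iii) We first show that $\|v^k-v^*\|\asymp P_2^k$. The components in $I_2$ give the lower bound. Let $h$ be the orthogonal projection of $(x^k-\xi^k)/\mu_k$ on $V_1$. For $i\in I_1$ the mean value theorem gives

$$v_i^{k-1}-v_i^k=v_i^k\big(g(s_i^k)-g(\beta)\big)=d_i^k\,a_i^Th,\qquad d_i^k\to v_i^*g'(\beta)>0 .$$

The other components of $v^{k-1}-v^k$ are $O(P_2^{k-1})$. Taking the inner product of $A^T(v^{k-1}-v^k)=0$ with $h$ gives $\|h\|^2\le C\|h\|P_2^{k-1}$. Thus

$$A_{I_1}(x^k-\xi^k)=O(\mu_kP_2^{k-1}),\qquad v^{k-1}-v^k=O(P_2^{k-1}). \tag{3.3}$$

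Summing the second estimate over the later stages, using (3.2), gives the upper bound.

If $m=1$, then $P_2^k=\Pi_k$. If $m\ge2$, then $\rho_2=0$ and $P_2^k=\kappa^k$. It remains to decide when $m=1$. For $\beta=0$ this holds by the choice of layers, so let $\beta>0$.

If $m=1$, then $A_\sigma(\xi(\nu^*)-\xi(0))=\nu^*w_\sigma$, so $w_\sigma$ is in the range of $A_\sigma$. Conversely, suppose $w_\sigma=A_\sigma d$. Then $w^Tu=c^Td$ is constant on $U^*$. Every $u\in U^*$ therefore maximizes $(b+\nu^*w)^Tu$, as $v^*$ does, and is supported in $I_1$ by complementary slackness. By strict complementarity some $u\in U^*$ has support $\sigma$. Hence $m=1$. ∎

REMARK 3.1. Under the hypotheses of [12, Theorem 2.1], (H) holds and $A_\sigma$ is nonsingular, so the first case of (iii) applies. For the log barrier with $\sum\mu_j<\infty$ the exact order is $\rho^{-k}\prod_{j\le k}\mu_j$. The factor $\rho^{-k}$ appears in the discussion of Table 3.1 of [12]. It is absent from (1.2), where it is needed if $\rho<1$.

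If the rows of $A_\sigma$ are linearly dependent, the range condition fails for almost every $w$. It can fail for the weights $w_i=\|a_i\|$ suggested in [12].

EXAMPLE 3.1. Minimize $x_1+x_2$ with residuals

$$r(x)=\Big(x_1,\ \ x_2,\ \ \frac{x_1+x_2}{\sqrt2},\ \ \tfrac12-x_1\Big)$$

and $w_i=\|a_i\|=1$. The solution $x=0$ is unique and degenerate. For small $\nu$, Lemma 2.1(ii) gives $\xi(\nu)=(\nu,\nu)$, with layers $\{1,2\},\{3\},\{4\}$. For the log barrier $v^k\to(1,1,0,0)$, and

$$v_3^k\sim z_3\,2^{-k/2},\qquad v_4^k\sim z_4\prod_{j\le k}\frac{2\mu_j}{1-2\mu_j}.$$

When $\mu_k\to0$ the gap $\frac12v_4^k$ converges superfast, but the multipliers converge only linearly.

REMARK 3.2. The choice $w=r(x^0)$ always satisfies the range condition, since then $w_\sigma=A_\sigma(x^0-\xi(0))$. For the log barrier with these weights, put $\hat x^k=(x^k-\mu_kx^0)/(1-\mu_k)$. Then

$$r_\sigma(\hat x^k)=\frac{A_\sigma(x^k-\xi^k)}{1-\mu_k}.$$

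If the minimizations are exact and $\mu_k\to0$, then (3.3) and Hoffman's bound give $\operatorname{dist}(\hat x^k,X^*)=O(\Pi_k)$. Substitution in (2.2) shows that $(\hat x^k,v^k)$ are the iterates of Polyak's method [13] with parameters $\mu_k/(1-\mu_k)$.

## 4. Implementation by Newton's method

Remarks 4.1 and 4.2 of [12] identify two difficulties. The region of attraction of Newton's method shrinks with $\mu_k$, and inexact minimization spoils the dual feasibility of the multipliers. We meet the first by a suitable starting point. For the second we take the multipliers from the Newton equations, as is customary in interior point methods (compare [4]).

At a point $x$ in the domain of $F^k$, let $h$ be the Newton correction, and put

$$s_i=\frac{r_i(x)}{\mu_kw_i},\qquad\tilde v_i=\frac{v_i^{k-1}}{g(s_i)},\qquad\theta_i=\frac{a_i^Th}{\mu_kw_i\lambda(s_i)} .$$

The Newton equations are

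$$\sum_i\tilde v_i\theta_ia_i=A^T\tilde v-c. \tag{4.1}$$

Given a starting point and a tolerance $\eta_k\in(0,1)$, stage $k$ proceeds as follows.

(i) Solve (4.1) for $h$.

(ii) If $\|\theta\|_\infty\le\eta_k$, set $x^k=x+h$ and $v_i^k=\tilde v_i(1-\theta_i)$, and end the stage.

(iii) Otherwise replace $x$ by the minimizer of $F^k$ along $h$, and return to (i).

Each stage is finite. Indeed $F^k$ has compact level sets and a continuous positive definite Hessian, so Newton's method with line searches converges and $\theta\to0$. On acceptance, $x^k$ is in the domain, $v^k>0$, and $A^Tv^k=c$ by (4.1). By (2.1),

$$1-\theta_i^2\le(1-\theta_i)\frac{g(s_i+\theta_i\lambda(s_i))}{g(s_i)}\le(1-\theta_i)e^{\theta_i}\le1 .$$

Thus (2.2) holds with $\varepsilon_k=\eta_k^2$.

**THEOREM 4.1.** *Assume* (H), *and let $v^0>0$ be arbitrary. Use either of the following schemes.*

(A) *The kernel is admissible, $\mu_k=\mu_0\alpha^k$ with $0<\alpha<1$, and $\eta_k=1/(k+1)$. Stage $k$ starts at $x^{k-1}+\alpha(x^{k-1}-x^{k-2})$ if $k\ge3$ and this point is in the domain of $F^k$, and at $x^0$ otherwise.*

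(B) *The kernel is $e^{-s}$, $\mu_k=\mu_0^{\,q^k}$ with $0<\mu_0<1$ and $1<q<2$, and $\eta_k=\mu_k^\omega$ with $\omega>(q-1)/(2-q)$. Stage $k$ starts at $x^{k-1}$.*

*Then, for all sufficiently large $k$, stage $k$ consists of one Newton step with no line search. The conclusions of Theorem 2.1 hold, and if $\sigma^c\ne\emptyset$ so do parts* (i) *and* (ii) *of Theorem 3.1.*

In a degenerate problem the condition number of the Hessian can be unbounded, so the proof uses componentwise estimates. Put

$$Q_l^k=\frac{P_l^k}{P_{l-1}^k},\qquad\delta_k=\sum_{l=2}^L\big(Q_l^{k-1}-Q_l^k\big),\qquad\tau_k(x)=\max_l\max_{i\in I_l}\frac{|a_i^T(x-\xi^k)|}{\mu_kw_i\lambda_l^k}.$$

The terms of $\delta_k$ are positive, and $\tau_k(x^k)=\tau_k$.

**LEMMA 4.1.** *Under the hypotheses of Theorem 2.1 the following hold for all large $k$.*

(i) $\tau_k\le C(\delta_k+\varepsilon_k)$.

(ii) *If $\tau_k(x)\le\frac12$, then $x$ is in the domain of $F^k$, and its Newton correction satisfies $\|\theta\|_\infty\le C(\tau_k(x)+\delta_k)$.*

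PROOF. We first prove a projection estimate. Let $\hat v_i$ and $\hat\lambda_i$ be within fixed positive factors of $P_l^k$ and $\mu_k\lambda_l^k$ respectively, for $i\in I_l$. Then, for any $h$ and $\zeta$,

$$t_i=\frac{a_i^Th}{\hat\lambda_i},\quad\sum_i\hat v_i(t_i-\zeta_i)a_i=0\qquad\Longrightarrow\qquad\|t\|\le C\|\zeta\|. \tag{4.2}$$

To see this, put $D=\operatorname{diag}(\hat v_i/\hat\lambda_i)$ and $T=A(A^TDA)^{-1}A^TD$. Solving for $h$, and using the symmetry of $DT$, gives

$$t_i=\sum_jT_{ij}\frac{\hat\lambda_j}{\hat\lambda_i}\zeta_j,\qquad T_{ij}\frac{\hat\lambda_j}{\hat\lambda_i}=T_{ji}\frac{\hat v_j}{\hat v_i}.$$

The matrix $T$ is bounded by Dikin's lemma. If $j$ lies in a later layer than $i$, then $\hat v_j/\hat v_i$ is bounded. Otherwise $\hat\lambda_j/\hat\lambda_i$ is bounded. This proves (4.2).

Next put $\phi_l=1/g(\bar s_l^k)$, and $\bar v_i=\phi_lv_i^{k-1}$ for $i\in I_l$. By Theorem 2.1, $\bar v_i\asymp P_l^k$. Since $\phi_1=1$ and $A^Tv^{k-1}=c$, summation by parts gives

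$$c-A^T\bar v=\sum_{l=2}^L(\phi_{l-1}-\phi_l)\sum_{i\in J_l}v_i^{k-1}a_i .$$

The inner sum lies in $V_{l-1}$ and is $O(P_l^{k-1})$. Also

$$(\phi_{l-1}-\phi_l)P_l^{k-1}=P_{l-1}^k\big(Q_l^{k-1}-Q_l^k\big)\le P_{l-1}^k\delta_k .$$

The $l$th term is therefore a combination of the rows $a_i$ in layers before $I_l$, with coefficients $O(P_{l-1}^k\delta_k)=O(\bar v_i\delta_k)$. Hence

$$A^T\bar v-c=\sum_i\bar v_i\zeta_ia_i,\qquad\|\zeta\|\le C\delta_k. \tag{4.3}$$

For (i), put $t_i=a_i^T(x^k-\xi^k)/(\mu_k\lambda_l^k)$ for $i\in I_l$. By (2.1) and (2.2),

$$v_i^k=\bar v_i\big(1-t_i+O(\tau_k^2+\varepsilon_k)\big).$$

Insert this in $A^Tv^k=c$ and use (4.3) and (4.2). The result is $\tau_k\le C(\delta_k+\varepsilon_k+\tau_k^2)$, and the last term can be absorbed because $\tau_k\to0$.

For (ii), (2.1) and the sentence following it show that $x$ is in the domain and that

$$\tfrac12\le\frac{\lambda(s_i)}{\lambda_l^k}\le\tfrac32,\qquad e^{-1/2}\le\frac{\tilde v_i}{\bar v_i}\le2,\qquad\frac{\tilde v_i}{\bar v_i}=1+O(\tau_k(x)).$$

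By (4.3), the right side of (4.1) equals $\sum_i(\tilde v_i-\bar v_i+\bar v_i\zeta_i)a_i$. Now apply (4.2) with $\hat v=\tilde v$ and $\hat\lambda_i=\mu_k\lambda(s_i)$. ∎

PROOF OF THEOREM 4.1. In both schemes $\mu_k\to0$ and $\sum\eta_k^2<\infty$, so the earlier theorems apply with the convention of Remark 2.1. By Lemma 4.1(ii), it remains to show that $\delta_k=o(\eta_k)$ and that the starting point $x$ satisfies $\tau_k(x)=o(\eta_k)$.

*Scheme* (A). Fix $l\ge2$. By (2.1),

$$\frac{Q_l^{k-1}}{Q_l^k}=\frac{g(\bar s_l^k)}{g(\bar s_{l-1}^k)}\ge1+\frac{\mu_k(\bar s_l^k-\bar s_{l-1}^k)}{\mu_k\lambda_{l-1}^k}.$$

If $\rho_l>\rho_{l-1}$, the last fraction is eventually bounded away from zero, so $Q_l^k$ decreases geometrically. If $\rho_l=\rho_{l-1}$, then $\bar s_l^k-\bar s_{l-1}^k$ is constant and $\bar s_{l-1}^k$ is nondecreasing in $k$. Concavity of $\log g$ then makes $Q_l^k/Q_l^{k-1}$ nondecreasing. The differences

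$$Q_l^{k-1}-Q_l^k=Q_l^{k-1}\big(1-Q_l^k/Q_l^{k-1}\big)$$

are thus nonincreasing as well as summable, and so are $o(1/k)$. It follows that $\delta_k=o(1/k)$, and Lemma 4.1(i) gives $\tau_k=o(1/k)$.

Because $\xi$ is affine, $\xi^k=\xi^{k-1}+\alpha(\xi^{k-1}-\xi^{k-2})$ for large $k$. Also $\lambda_l^k$ is nondecreasing in $k$, so $\mu_{k-j}\lambda_l^{k-j}\le\alpha^{-j}\mu_k\lambda_l^k$ for $j=1,2$. The extrapolated point $x$ therefore satisfies

$$\tau_k(x)\le C(\tau_{k-1}+\tau_{k-2})=o(\eta_k).$$

In particular it is eventually in the domain, and is the starting point used.

*Scheme* (B). Here $\lambda\equiv1$, $\xi^k=\xi(0)$, and the $\rho_l$ are distinct. Thus

$$\delta_k\le\sum_{l\ge2}Q_l^{k-1}\le\sum_{l\ge2}\exp\big(-(\rho_l-\rho_{l-1})/\mu_{k-1}\big),$$

which tends to zero faster than every power of $\mu_k$. Lemma 4.1(i) gives $\tau_k=O(\mu_k^{2\omega})$. The condition on $\omega$ says that $1+2\omega-q>q\omega$, so

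$$\tau_k(x^{k-1})=\frac{\mu_{k-1}}{\mu_k}\tau_{k-1}=O\big(\mu_{k-1}^{1+2\omega-q}\big)=o\big(\mu_{k-1}^{q\omega}\big)=o(\eta_k).\qquad∎$$

The first $k$ stages therefore require $k+O(1)$ linear systems. Table 4.1 gives the resulting gaps, obtained from (3.1) and Theorem 3.1(ii).

TABLE 4.1. The dual gap after $k+O(1)$ Newton steps ($\sigma^c\ne\emptyset$).

| Kernel | $\mu_k$ | $\Delta_k$ is asymptotic to a constant times | $\lim\ \log\Delta_{k+1}/\log\Delta_k$ |
|---|---|---|---|
| $-\log s$ | $\mu_0\alpha^k$ | $(\mu_0/\rho)^k\alpha^{k(k+1)/2}$ | $1$ |
| $e^{-s}$ | $\mu_0\alpha^k$ | $\exp\big(-\rho\alpha^{-k}/(\mu_0(1-\alpha))\big)$ | $1/\alpha$ |
| $e^{-s}$ | $\mu_0^{\,q^k}$ | $\exp\big(-\rho\sum_{j\le k}\mu_0^{-q^j}\big)$ | $\infty$ |

REMARK 4.1. No bound has been given for the stage at which one step begins to suffice, so Theorem 4.1 does not imply polynomial complexity. Rounding errors have not been analysed, and no numerical experiments are reported. In particular, no practical advantage is claimed over finite termination procedures such as that of [19].

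## References

[1] R. Cominetti and J.-P. Dussault, "Stable exponential-penalty algorithm with superlinear convergence", *J. Optim. Theory Appl.* **83** (1994), 285–309.

[2] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming", *Math. Programming* **67** (1994), 169–187.

[3] I. I. Dikin, "On the speed of an iterative process", *Upravlyaemye Sistemy* **12** (1974), 54–60.

[4] P. E. Gill, W. Murray, M. A. Saunders, J. A. Tomlin and M. H. Wright, "On projected Newton barrier methods for linear programming and an equivalence to Karmarkar's projective method", *Math. Programming* **36** (1986), 183–209.

[5] A. J. Goldman and A. W. Tucker, "Theory of linear programming", in *Linear Inequalities and Related Systems* (Princeton University Press, 1956), 53–97.

[6] N. I. M. Gould, D. Orban, A. Sartenaer and Ph. L. Toint, "Componentwise fast convergence in the solution of full-rank systems of nonlinear equations", *Math. Programming* **92** (2002), 481–508.

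[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.

[8] D. Hou, T. Tang and K.-C. Toh, "A Bregman proximal point method with bound identification for linearly constrained optimal transport", arXiv:2612.15463, 2026.

[9] A. N. Iusem and M. Teboulle, "Convergence rate analysis of nonquadratic proximal methods for convex and linear programming", *Math. Oper. Res.* **20** (1995), 657–677.

[10] K. Jittorntrum and M. R. Osborne, "A modified barrier function method with improved rate of convergence for degenerate problems", *J. Austral. Math. Soc. Ser. B* **21** (1980), 305–329.

[11] E. Kohlberg, "On the nucleolus of a characteristic function game", *SIAM J. Appl. Math.* **20** (1971), 62–66.

[12] M. R. Osborne, "Dual barrier functions with superfast rates of convergence for the linear programming problem", *J. Austral. Math. Soc. Ser. B* **29** (1987), 39–58.

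[13] R. Polyak, "Modified barrier functions (theory and methods)", *Math. Programming* **54** (1992), 177–222.

[14] R. Polyak and I. Griva, "Primal-dual nonlinear rescaling method for convex optimization", *J. Optim. Theory Appl.* **122** (2004), 111–156.

[15] M. J. D. Powell, "Some convergence properties of the modified log barrier method for linear programming", *SIAM J. Optim.* **5** (1995), 695–739.

[16] G. W. Stewart, "On scaled projections and pseudoinverses", *Linear Algebra Appl.* **112** (1989), 189–193.

[17] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming", *Math. Programming* **60** (1993), 1–19.

[18] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", *Math. Programming* **74** (1996), 79–120.

[19] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming", *Math. Programming* **57** (1992), 325–335.

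[20] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming", *Math. Programming* **59** (1993), 151–162.
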